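# Limits of Local Bearing-Only Formation Control under One-Way Sensing in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar formation control when no two agents see each other and each agent knows only its own measured and desired bearings. Controllers are time-invariant and may have internal states. Karimian and Tron showed that a gradient law stabilizes acyclic graphs and directed cycles. We prove a converse for graphs without redundant edges. If any controller with a bounded and generically continuous linearization exponentially stabilizes a dense set of targets, then the graph is an acyclic graph feeding into disjoint directed cycles, and the gradient law already works. On rigid triangle-free graphs with at least three agents, however many edges they have, no analytic controller that uses every edge exponentially stabilizes a dense set of targets. If a graph without redundant edges has a cyclic strong component in which all out-degrees are two, we construct four generic targets that no continuous controller stabilizes simultaneously, even asymptotically. Finally, we characterize the bearing persistent one-way graphs.

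## I. INTRODUCTION

A camera gives a robot the direction to another robot, usually without the distance and often without being seen in return. This motivates bearing-only formation control over directed sensing graphs.

For undirected graphs, the gradient law of [2] and the projection law of [3] solve the problem. The projection law was extended to acyclic leader–first follower graphs in [4], [5]. Karimian and Tron [1] studied the directed gradient law
$$\dot x_i=\sum_{j\in\mathcal N_i^+}(u_{ij}-u^*_{ij}),\tag{1}$$
where $u_{ij}$ and $u_{ij}^*$ are the measured and desired bearings. They showed convergence on acyclic graphs and on directed cycles, and introduced a nonlinear notion of bearing persistence. They also found an unstable target on a graph with four agents, refuting a conjecture of [6]. Further unstable bearing Laplacians appear in [7].

The closest work on arbitrary controllers concerns distance constraints. Directed formations with cycles can be stabilized by gains computed from the entire target [8], while stability of the directed gradient law depends on the target [9]. Belabbas [10] separated what an agent knows about the state from what it knows about the task. He showed that robust smooth laws using only local knowledge cannot stabilize all realizations of the four-agent "2-cycles" graph. He also gave obstructions to global stabilization for a larger class [11]. We borrow this viewpoint, along with the idea of testing a determinant sign condition against local information.

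***Paper motivation.*** The negative results for bearings concern particular laws. They leave open whether other gains, the common reference frame, or internal states could extend the results of [1] to further graphs with cycles. Such graphs, and bearing persistence, are left as open problems in [1].

***Paper contributions.*** We consider single integrators in the plane, one-way sensing, and time-invariant local controllers without communication.

1. For graphs without redundant edges, the two classes of [1] and their cascades are best possible. On every other such graph, each regular controller (Definition 2) fails to exponentially stabilize an open set of targets (Theorem 1).
2. The same failure occurs on every rigid triangle-free graph with at least three agents, for analytic controllers that either use or ignore each edge (Theorem 2).
3. For graphs without redundant edges that have a cyclic strong component of out-degree two, continuity alone gives an obstruction, and four targets suffice (Theorem 3).
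4. We characterize bearing persistence for one-way graphs (Theorem 4). For every $n\ge4$, this gives a persistent, minimally rigid, strongly connected graph on which all regular controllers fail.

## II. NOTATION AND PRELIMINARIES

### A. General notation

For $a,b\in\mathbb R^2$, let $a^\perp$ be $a$ rotated by $\pi/2$, and let $[a,b]=\det(a,b)=a^\perp\cdot b$. A property is *generic* if it holds on an open dense set of the parameters at hand. A configuration $x$ consists of $n$ distinct points of $\mathbb R^2$. We write $d_{ij}=\|x_j-x_i\|$ and $u_{ij}=(x_j-x_i)/d_{ij}$, and $\theta_{ij}$ is the angle of $u_{ij}$.

### B. Graphs and bearing rigidity

The sensing graph $\mathcal G$ has vertices $1,\dots,n$. An edge $(i,j)$ means that $i$ sees $j$, and $\mathcal N_i^+$ is the set of agents seen by $i$. **All graphs are one-way:** they have no loops and no pairs of opposite edges. Adjacency and triangles refer to the underlying undirected graph.

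The bearing angles satisfy $\dot\theta=-R(x)\dot x$, where
$$(Rz)_{ij}=[u_{ij},z_i-z_j]/d_{ij}.$$
The graph is *sparse* if any $r\ge2$ vertices span at most $2r-3$ edges. By Laman's theorem in its form for directions [12], [13], the rows of $R$ are generically independent if and only if $\mathcal G$ is sparse. Thus sparse graphs are those without redundant edges. The graph is *rigid* if $R$ has generic rank $2n-3$, and *minimally rigid* if it is also sparse.

**Definition 1.** A *cascade* is a graph in which all out-degrees are at most two and every vertex on a directed cycle has out-degree one.

The cycles of a cascade are disjoint, and no edge leaves them.

### C. Local controllers

Given a target $x^*$, the *datum* of agent $i$ is $\delta_i=(u^*_{ij})_{j\in\mathcal N_i^+}$, a point of a torus $\mathbb T_i$. Its error is $\varepsilon_i=(\theta_{ij}-\theta^*_{ij})_{j\in\mathcal N_i^+}$.

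**Definition 2.** A *local controller* has the form
$$(\dot\xi_i,\dot x_i)=\Phi_i(\xi_i,\varepsilon_i;\delta_i),\qquad \xi_i\in\mathbb R^{r_i},\quad r_i\ge0,$$
where $\Phi_i(\cdot\,;\delta_i)$ is continuous near the origin and vanishes there. It is *regular* if each $\Phi_i(\cdot\,;\delta_i)$ is $C^1$ and its Jacobian at the origin,
$$\begin{pmatrix}A_i&B_i\\ C_i&D_i\end{pmatrix}(\delta_i),$$
is bounded on $\mathbb T_i$ and continuous on an open dense subset. A regular controller is *analytic* if these Jacobians are real-analytic on the whole tori.

The maps $\Phi_i$ may differ between agents, use the common frame, and be designed with full knowledge of $\mathcal G$. Law (1) and the projection law are analytic.

A target is *exponentially stabilized* if there are $c,\gamma>0$ such that all solutions starting near $(\xi,x)=(0,x^*)$ satisfy
$$\|(\xi,\varepsilon)(t)\|\le ce^{-\gamma t}\|(\xi,\varepsilon)(0)\|.\tag{2}$$
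It is *asymptotically stabilized* if $(0,x^*)$ is Lyapunov stable and $(\xi,\varepsilon)\to0$ along all solutions starting nearby.

The *transfer matrix* of agent $i$ is $K_i=D_i+C_i(sI-A_i)^{-1}B_i$, and $K=\operatorname{diag}(K_i)$. The column $k_e\in\mathbb R^2$ belonging to an edge $e$ is the *gain* of $e$.

## III. REGULAR CONTROLLERS

We first treat cascades. We then derive restrictions on any stabilizing controller by sending most agents far away and placing a directed cycle almost on a line.

### A. Cascades

The following is a local version of the two convergence results of [1], combined.

**Proposition 1.** On a cascade, (1) exponentially stabilizes every target with no three collinear points.

*Proof.* Here $k_e=(u_e^*)^\perp$. Grouping edges by the strong component of their tail makes $RK$ block triangular. The block of a single agent is $\operatorname{diag}(1/d_e)$ times the Gram matrix of at most two independent bearings, so its eigenvalues are positive. In the block of a cycle, row $e$ has diagonal entry $1/d_e$ and one other entry $-u_e^*\cdot u_{e'}^*/d_e$, where $e'$ follows $e$. This block is strictly diagonally dominant. Hence $-RK$ is Hurwitz.

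Near $x^*$ we have $\dot\varepsilon=(-RK+o(1))\varepsilon$ and $\|\dot x\|=O(\|\varepsilon\|)$. A quadratic Lyapunov function gives (2) while $x$ is near $x^*$, and integrating $\dot x$ shows that it stays there. ∎

### B. Static gains and clusters

The first step removes the internal states.

**Lemma 1.** Suppose that a regular controller exponentially stabilizes a dense set of targets. Then there is a dense set of targets such that, for all but countably many $s>1+\sup_{i,\delta_i}\|A_i\|$, each of them satisfies:

1. $\det(sI+RK)>0$;
2. $K$ is injective on the range of $R$.

*Proof.* Fix a stabilized target and let $A,B,C,D$ be the block diagonal matrices of the agents. Differentiating (2) with respect to the initial state shows that
$$\dot\xi=A\xi+B\varepsilon,\qquad \dot\varepsilon=-R(C\xi+D\varepsilon)$$
is exponentially stable on $W=\{(\xi,\varepsilon):\varepsilon\in\operatorname{range}R\}$. Its matrix $\mathcal A$ maps into $W$, so all other eigenvalues are zero. Thus
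$$0<\det(sI-\mathcal A)=\det(sI-A)\det(sI+RK),$$
which gives the first claim.

The map $(\xi,\varepsilon)\mapsto((A-sI)\xi+B\varepsilon,\;C\xi+D\varepsilon)$ is injective on $W$ for $s=0$, hence for all but finitely many $s$. If $K\varepsilon=0$, this map annihilates $((sI-A)^{-1}B\varepsilon,\varepsilon)$. This gives the second claim. Now take a countable dense set of stabilized targets. ∎

For such a fixed $s$, the matrices $K_i$ are bounded and generically continuous. In Theorems 1 and 2 we will verify the following assumption, which is in force until the end of Section III-D.

**Assumption 1.** Each $K_i$ is bounded. On an open dense set $\Omega_i\subset\mathbb T_i$ it is continuous, its columns are nonzero, and any two columns are parallel everywhere or nowhere. For some $s>0$, $\det(sI+RK)>0$ on a dense set of configurations.

From now on all configurations are targets, so we drop the stars. Put $a_e=[u_e,k_e]$. By removing nowhere dense boundaries, we arrange that the zero set of each $a_e$ is open in $\Omega_i$. By taking a finite intersection, we also make $\Omega_i$ invariant under reversal of any one bearing.

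A *cluster* on a vertex set $X$ consists of distinct points $y_i$ for $i\in X$ and unit vectors $p_o$ for $o\notin X$. An agent $i\in X$ is given the bearing $u_{ij}(y)$ to a neighbor $j\in X$, and the bearing $p_o$ to a neighbor $o\notin X$. The cluster is *admissible* if $\delta_i\in\Omega_i$ for every tail $i$ of an edge inside $X$. Let $R_X$ and $K_X$ be the restrictions of $R$ and $K$ to the vertices and edges inside $X$.

**Lemma 2.** Every admissible cluster satisfies $\det(\lambda I+R_XK_X)\ge0$ for all $\lambda\ge0$. In particular, $a_{ij}\ge0$ on $\Omega_i$.

*Proof.* Fix $\lambda>0$. Scaling a configuration by $\mu>0$ divides $R$ by $\mu$ and does not change $K$. Hence $\det(\lambda I+RK)>0$ on a dense set.

Set $x_i=y_i$ on $X$ and $x_o=t\,o\,p_o$ elsewhere, and move $x$ by at most $1/t$ into this dense set. As $t\to\infty$, every edge not inside $X$ becomes infinitely long. Its row of $RK$ tends to zero because $K$ is bounded. The other rows stay bounded, and their principal block tends to $R_XK_X$. The determinant therefore tends to a power of $\lambda$ times $\det(\lambda I+R_XK_X)$.

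The case $\lambda=0$ follows by continuity. For the last claim, take $X=\{i,j\}$. ∎

### C. Directed cycles

We number a directed cycle $Z$ by $i\in\mathbb Z/r$, where $r\ge3$. The symbols $u_i,d_i,k_i,a_i$ refer to the edge $(i,i+1)$. When $Z$ lies on a line with unit direction $\tau$, we call it *flat* and put $t_i=\tau\cdot y_i$.

The rows of a flat cycle are dependent. A determinant that contains them vanishes, and can keep its sign only if its derivative vanishes too.

**Lemma 3.** Let $Z\subset X$ be flat at $y$. Let $\Gamma$ be an injective matrix depending continuously on the positions, such that $R_X\Gamma$ is square and its determinant does not take both signs near $y$. If $\ker R_X\cap\operatorname{range}\Gamma$ is spanned at $y$ by one vector $z$, then $\tau\cdot z_i$ is an affine function of $t_i$ on $Z$.

*Proof.* Choose $h\in\mathbb R^Z$ and move $y_i$ to $y_i+\eta h_i\tau^\perp$ for $i\in Z$. Up to a continuous nonzero factor, the row of $(i,i+1)$ becomes
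$$z'\mapsto[\tau,z'_i-z'_{i+1}]+\eta\,(h_{i+1}-h_i)\,\sigma_i(z'),\qquad \sigma_i(z')=\frac{\tau\cdot(z'_{i+1}-z'_i)}{t_{i+1}-t_i}.$$
These rows sum to $\eta\ell$, where $\ell=\sum_i(h_{i+1}-h_i)\sigma_i$. Replace one of them by the sum and factor out $\eta$. The remaining determinant is continuous in $\eta$, so the sign hypothesis forces it to vanish at $\eta=0$.

Thus a nonzero vector in the range of $\Gamma$ is annihilated by $\ell$ and by all unreplaced rows. At $\eta=0$ the replaced row is a combination of the others, so this vector is a multiple of $z$. Hence $\ell(z)=0$ for every $h$, and all $\sigma_i(z)$ are equal. ∎

**Lemma 4.** Let $Z$ be chordless and flat at $y$. Let $\kappa_i\in\mathbb R^2$ depend continuously on the bearings only, with $[\tau,\kappa_i]\ne0$ at $y$. If $\det(R_Z\operatorname{diag}(\kappa_i))$ does not take both signs near $y$, then all $\kappa_i$ are parallel at $y$.

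*Proof.* The space in Lemma 3 is spanned by $z_i=\kappa_i/[\tau,\kappa_i]$. Hence the points $(t_i,\tau\cdot z_i)$ are collinear. The $t_i$ can be perturbed independently without changing any bearing. Since $r\ge3$, all $\tau\cdot z_i$ must be equal. ∎

To apply this to the actual gains, we must exclude gains along the line of sight.

**Lemma 5.** In an admissible flat cluster on a chordless directed cycle $Z$, all $a_i$ are positive and all $k_i$ are parallel.

*Proof.* Near the cluster, Lemma 2 gives
$$\det(R_ZK_Z)\prod_i d_i=\prod_i a_i-\prod_i[u_{i-1},k_i]\ge0.\tag{3}$$
Suppose that $T=\{i:a_i=0\}$ is nonempty. For $i\in T$ we have $k_i=\beta_iu_i$ near the cluster, with $\beta_i$ continuous and nonzero. For $i\notin T$, the factor $[u_{i-1},k_i]$ equals $\pm a_i\neq0$ at the cluster.

Under the perturbation in Lemma 3, $[u_{i-1},u_i]$ has the sign of $\eta L_i(h)$, where
$$L_i(h)=(t_i-t_{i-1})(h_{i+1}-h_i)-(t_{i+1}-t_i)(h_i-h_{i-1}).$$
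By (3), $\prod_{i\in T}L_i$ cannot take both signs, so $|T|$ is even. If $r\ge4$, the forms $L_i$ have distinct supports. They are then pairwise nonproportional, and their product takes both signs. Hence $r=3$, and we may label so that $T=\{1,3\}$.

Exchanging two neighboring points on the line reverses exactly one bearing and preserves admissibility. It changes $T$ by at most one element, so by parity it does not change $T$. We may therefore compare the orders $t_1<t_2<t_3$ and $t_1<t_3<t_2$. Near either one, (3) reads
$$\beta_1\beta_3\,[u_3,u_1]\,[u_2,u_3]\,[u_1,k_2]\le0.$$
The product $[u_3,u_1][u_2,u_3]$ is positive for every nondegenerate triangle. Agents 1 and 3 have the same data in both orders. However, $[u_1,k_2]$ equals $a_2>0$ in the first order and $-a_2<0$ in the second, a contradiction.

Thus all $a_i>0$, and Lemma 4 applies. ∎

### D. Cycles with an outgoing edge

Let $Z$ be a shortest directed cycle in its strong component. It is chordless, since a chord would close a shorter directed cycle. For $w\notin Z$, define
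$$\mathcal I=\{i\in Z:i\to w\},\qquad \mathcal O=\{j\in Z:w\to j\}.$$
Let $\mathcal I_2$ be the set of $i\in\mathcal I$ for which $k_i$ and $k_{iw}$ are independent. Minimality of $Z$ gives
$$i\in\mathcal I,\ j\in\mathcal O\quad\Longrightarrow\quad j\in\{i+1,i+2\}.\tag{4}$$

The next result is the main obstruction.

**Proposition 2.** Suppose that some $i_0\in Z$ is not adjacent to $w$. Then neither of the following can hold:

- (a) $\mathcal O=\emptyset$ and $\mathcal I_2\ne\emptyset$;
- (b) $|\mathcal O|=1$ and $\mathcal I=\mathcal I_2\neq\emptyset$.

*Proof.* Let $X=Z\cup\{w\}$. By the Baire category theorem, we can fix the $p_o$, $o\notin X$, so that the resulting section of each $\Omega_i$, $i\in X$, is dense. Gains now depend only on bearings inside $X$. Each agent has at most one outgoing edge inside $Z$, so even among clusters with $Z$ flat, its datum is an open function of the parameters. Generic flat clusters are therefore admissible.

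*Case (a).* Take a generic flat cluster on $Z$, with $p_w=p$. Since $k_{i_0}$ does not depend on $p$, we may assume that $p$ is parallel to neither $\tau$ nor $k_{i_0}$. For nearby positions of $Z$, consider the cluster on $X$ with $y_w=tp$ and $t$ large.

Write $K_X=\bar KE$, where $\bar K$ omits the columns $k_{iw}$ with $i\in\mathcal I\setminus\mathcal I_2$. The matrices $R_X\bar KE$ and $ER_X\bar K$ have the same nonzero eigenvalues with multiplicity, so Lemma 2 gives $\det(ER_X\bar K)\ge0$. Here $E$ merges the row of each omitted edge $(i,w)$ into the row of $(i,i+1)$, with a coefficient that converges as $t\to\infty$.

Multiply the row of $(i,w)$ by $d_{iw}$ for $i\in\mathcal I_2$, and let $t\to\infty$. The merged terms vanish. Since $z_w=0$ on the range of $\bar K$, the rescaled rows become $z\mapsto[p,z_i]$.

For $i\in\mathcal I_2$, replace the columns $(k_i,k_{iw})$ by $(p,p^\perp)$. This changes the determinant by a continuous nonzero factor. Expanding along the rescaled rows leaves $\det(R_Z\operatorname{diag}(\kappa_i))$, where $\kappa_i=p$ on $\mathcal I_2$ and $\kappa_i=k_i$ elsewhere. Lemmas 4 and 5 now give $p\parallel k_{i_0}$, a contradiction.

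*Case (b).* Let $\mathcal O=\{j\}$. We proceed in three steps.

*Step 1: the gains on $Z$ and on $(w,j)$ have one fixed direction.* Take a generic cluster on $X$ with $Z$ flat and $w$ off the line. By Lemma 5, the gains $k_i$ with $i\notin\mathcal I$ are multiples of one vector $\hat k$ with $[\tau,\hat k]=1$.

Suppose that $k_{wj}\nparallel\hat k$, and let $z\in\ker R_X\cap\operatorname{range}K_X$. The cycle rows say that $[\tau,z_i]$ has a common value $c$ on $Z$. The other rows then give, for some $\gamma$,
$$z_i=c\hat k\quad(i\in Z\setminus\mathcal I),\qquad z_i=c\hat k+\gamma(y_i-y_j)\quad(i\in\mathcal I\cup\{w\}).$$
The only remaining condition is $z_w\parallel k_{wj}$, which determines $c$ as a multiple of $\gamma$. So the space is spanned by the vector with $\gamma=1$.

By Lemma 3, the function equal to $t_i-t_j$ on $\mathcal I$ and to zero on $Z\setminus\mathcal I$ is affine in $t_i$. It vanishes at both $j$ and $i_0$ but not on $\mathcal I$, which is impossible.

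Hence $k_{wj}\parallel k_j$ generically. These gains depend only on $u_{wj}$ and $u_j$ respectively, which vary independently. Both are therefore parallel to a fixed vector, which we call $\mathbf e$. By Lemma 5 and continuity, every $k_i$, $i\in Z$, is parallel to $\mathbf e$ for all admissible data.

*Step 2: $\mathcal I=\{j-1\}$.* By (4), $\mathcal I\subset\{j-1,j-2\}$. If $j-2\in\mathcal I$, replacing $j-1$ by $w$ gives another shortest cycle. Lemma 5 on this cycle gives $k_{j-2,w}\parallel k_{wj}\parallel\mathbf e$ generically, contrary to $j-2\in\mathcal I_2$.

*Step 3: a fixed direction is impossible.* Put $v=j-1$ and $b=j-2$, and choose axes with $\mathbf e=(1,0)$. Take a generic cluster on $X$, no longer flat. Define
$$g_i=a_i/d_i\quad(i\in Z),\qquad g_w=a_{wj}/d_{wj},\qquad \rho_i=g_i/(1+g_i).$$
These numbers are positive, because $a_e\ge0$ and no bearing inside $X$ is parallel to $\mathbf e$. The vector $\psi=k_{vw}[u_{vw},\mathbf e]/d_{vw}$ is not parallel to $\mathbf e$, because $v\in\mathcal I_2$.

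By Lemma 2, $M=I+K_XR_X$ has nonnegative determinant. It preserves the second coordinate of $z_i$ for each $i\ne v$. We may thus compute its determinant on the subspace where $z_i=\zeta_i\mathbf e$ for $i\neq v$. There its components are
$$\begin{aligned}
&(1+g_i)\zeta_i-g_i\zeta_{i+1}&&\text{at }i\in Z\setminus\{b,v\},\\
&(1+g_w)\zeta_w-g_w\zeta_j&&\text{at }w,\\
&(1+g_b)\zeta_b-g_b\,(1,-\cot\theta_{bv})\,z_v&&\text{at }b,\\
&Qz_v-g_v\zeta_j\mathbf e-\zeta_w\psi&&\text{at }v.
\end{aligned}$$
Here $Q$ is the diagonal block of $M$ at $v$, and $Q\mathbf e=(1+g_v)\mathbf e+\psi$. The block in the $\zeta_i$ is triangular with positive diagonal. Eliminating it gives
$$\det Q-\rho\,(1,-\cot\theta_{bv})\operatorname{adj}(Q)\,q\ge0,\tag{5}$$
where $q=g_v\mathbf e+\rho_w\psi$ and $\rho=\prod_{i\in Z\setminus\{v\}}\rho_i$.

Let $y_b\to y_v$ with a fixed generic angle $\theta_{bv}$. Then $Q$ and $q$ do not change, $\rho_b\to1$, and $\rho$ tends to a positive limit independent of $\theta_{bv}$. Since $\cot\theta_{bv}$ ranges over a dense subset of $\mathbb R$, (5) forces the second entry of $\operatorname{adj}(Q)q$ to vanish:
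$$0=[Q\mathbf e,q]=\big((1+g_v)\rho_w-g_v\big)[\mathbf e,\psi].$$
Thus $g_v=g_w$ for generic triangles $(y_v,y_w,y_j)$. By continuity, this holds whenever the data of $v$ and $w$ are admissible.

Finally, fix $y_v,y_w$ and let $y_j\to y_v$ along a generic ray, through positions admissible for $w$. The datum of $v$ is constant, so $g_v\to\infty$. But $g_w$ stays bounded, a contradiction. ∎

### E. Sparse graphs

We can now show that Proposition 1 is best possible.

**Theorem 1.** For a sparse one-way graph $\mathcal G$ and targets in the plane, the following are equivalent.

1. Some regular local controller exponentially stabilizes a dense set of targets.
2. $\mathcal G$ is a cascade.
3. Law (1) exponentially stabilizes every target with no three collinear points.

*Proof.* By Proposition 1, only the implication from 1 to 2 remains. Fix $s$ as in Lemma 1. Since $R$ is generically onto, each $K_i$ is injective on a dense set of data, hence on an open dense set. All out-degrees are therefore at most two, Assumption 1 holds, and always $\mathcal I=\mathcal I_2$.

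Suppose that a vertex of out-degree two lies on a directed cycle. Let $Z$ be a shortest cycle in its strong component. Some edge leaves $Z$, since otherwise the component would be the chordless cycle $Z$ itself. Let $w$ be its head.

By (4), $|\mathcal O|\le2$. If equality holds, then $\mathcal O=\{i+1,i+2\}$ for some $i\in\mathcal I$. Exchange the roles of $w$ and $i+1$. The new cycle is again shortest, and the new outside vertex is seen by both $i$ and $w$. By (4), the only vertex it sees on the new cycle is $i+2$. So we may assume $|\mathcal O|\le1$ and $\mathcal I\ne\emptyset$.

If $w$ were adjacent to all $r$ vertices of $Z$, then $r+1$ vertices would span $2r$ edges, contrary to sparsity. Proposition 2 now gives a contradiction. ∎

### F. Triangle-free graphs

Redundant edges can help, since a graph may contain a rigid spanning cascade. We show that their number alone is not enough. A controller *uses* an edge if its gain is not identically zero as a function of $s$ and the datum. It *ignores* an edge if it depends on neither its measured nor its desired bearing.

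**Theorem 2.** Let $\mathcal G$ be a rigid, triangle-free, one-way graph with $n\ge3$. No analytic local controller that uses or ignores each edge exponentially stabilizes a dense set of planar targets.

*Proof.* Suppose that one does. Choose $s$ in Lemma 1 so that no used edge has identically zero gain. Rigidity and Lemma 1 show that the generic ranks satisfy
$$\sum_i\operatorname{rank}K_i\ge2n-3.\tag{6}$$
Delete the ignored edges. This preserves (6) and the sign of $\det(sI+RK)$. Each minor of $K_i$ is analytic on a connected torus, so it vanishes identically or is generically nonzero. Thus Assumption 1 holds.

If the graph is acyclic, order it so that edges point to earlier vertices. The first three vertices do not form a triangle, so they have at most two outgoing edges in total. The sum in (6) is then at most $2n-4$, a contradiction.

Hence there is a shortest directed cycle $Z$, and it has at least four vertices. By (6), one of them has rank two. This gives $w\notin Z$ with $\mathcal I_2\neq\emptyset$. Since there are no triangles, $w$ is not adjacent to all of $Z$, and (4) forces $j=i+2$ for all $i\in\mathcal I$ and $j\in\mathcal O$. So either $\mathcal O$ is empty, or both $\mathcal I$ and $\mathcal O$ are singletons. Both cases contradict Proposition 2. ∎

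For example, Theorem 2 applies to every orientation of a complete bipartite graph with at least three vertices on each side.

## IV. NON-SMOOTH CONTROLLERS

In this section we drop regularity and the exponential rate. The controller may depend on the desired bearings in any way.

We use the index theorem [14, §52]: an asymptotically stable equilibrium of a continuous vector field on $\mathbb R^m$ is an isolated zero of index $(-1)^m$. Uniqueness of solutions is not needed, by the converse Lyapunov theorem of [15]. The merging of vertices below comes from the theory of Assur graphs [16].

Let $\mathcal G$ be sparse, and let $S$ be a strong component with $|S|\ge2$ in which every agent has out-degree two in $\mathcal G$. Let $\mathcal P$ be the set of agents outside $S$ seen from $S$. Sparsity gives $|\mathcal P|\ge2$. Here $\theta$ denotes the angles of the $2|S|$ edges with tails in $S$. Define the square matrix
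$$N(\theta):z_S\mapsto\big([u_{ij},z_i-z_j]\big)_{i\in S,\ j\in\mathcal N_i^+},\qquad z_j=0\ \text{ for }j\in\mathcal P,$$
and put $\Delta=\det N$.

**Lemma 6.** There is a placement $x^0$, with all of $\mathcal P$ at the origin, at which $x\mapsto\theta$ is a submersion, $\Delta=0$, and every $\partial\Delta/\partial\theta_e$ is nonzero.

*Proof.* Merge $\mathcal P$ into one vertex $0$. Each agent of $S$ sees another agent of $S$, so no parallel edges arise. For a nonempty $Y\subsetneq S$, some edge goes from $Y$ to $S\setminus Y$, so $Y\cup\{0\}$ spans at most $2|Y|-1$ of our edges. Hence deleting any one of the $2|S|$ edges leaves a sparse graph.

Place $S$ at generic points $q$ and the merged vertex at the origin. By Laman's theorem and translation invariance, any $2|S|-1$ rows of $N$ are independent. Also $Nq=0$. Thus $\operatorname{adj}N=q\omega^{\mathsf T}$ with every $\omega_e\neq0$, and $\partial\Delta/\partial\theta_e=\omega_ed_e\ne0$.

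Regard $\Delta$ as a polynomial that is linear in each vector $u_e\in\mathbb R^2$. It is irreducible. Indeed, a factorization would split the edges into two classes. At $\theta(q)$ one factor vanishes, so the derivatives for the other class would vanish.

Now separate the vertices of $\mathcal P$ again, and fix distinct vectors $z_j$ for $j\in\mathcal P$. The equations $[u_{ij},z_i-z_j]=0$ take the form $Nz_S=\beta$. The map $x\mapsto\theta$ is a submersion as soon as $\beta\notin\operatorname{range}N$, that is, $\operatorname{adj}(N)\beta\ne0$.

Suppose that this fails at $q$ and at all nearby placements of $S$. Each nearby zero of $\Delta$ consists of the angles of its own kernel vector. So $\operatorname{adj}(N)\beta$ vanishes on a smooth open piece of the hypersurface $\Delta=0$, and $\Delta$ divides its entries. By Cramer's rule these entries are also linear in each $u_e$, so the quotients are constant.

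The solution $z_S=N^{-1}\beta$ is then independent of all the bearings, which forces $z_i=z_j$ along every edge. This contradicts the choice of distinct vectors on $\mathcal P$. ∎

**Theorem 3.** Let $\mathcal G$ be a sparse one-way graph with a strong component of at least two agents, all of out-degree two. Every open dense set of planar configurations contains four targets such that no local controller asymptotically stabilizes all four.

*Proof.* Choose edges $e,f$ with different tails in $S$. Starting from $\theta(x^0)$, shift $\theta_e$ by $\alpha/\partial_e\Delta$ and $\theta_f$ by $\alpha'/\partial_f\Delta$, where $\alpha,\alpha'\in\{-\eta,2\eta\}$. Then $\Delta=\alpha+\alpha'+O(\eta^2)$. For small $\eta>0$, it is negative at one corner of this rectangle and positive at the other three.

By Lemma 6, the given set of configurations realizes an open dense set of angles near $\theta(x^0)$. After a small translation of the rectangle, it realizes all four corners. These are our targets.

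Suppose that one of them is asymptotically stabilized. The agents outside $S$ that are reachable from $S$ see only one another, so they can be left at equilibrium. Then $x_S\mapsto\varepsilon_S$ is a local diffeomorphism whose Jacobian determinant has the sign of $\Delta$. The subsystem of $S$ therefore has an asymptotically stable equilibrium.

Its vector field is this change of coordinates followed by the product of the maps $\Phi_i(\cdot\,;\delta_i)$. Each of these maps has an isolated zero, and multiplicativity of the index gives
$$\operatorname{sign}\Delta=\prod_{i\in S}(-1)^{r_i}\operatorname{ind}\Phi_i(\cdot\,;\delta_i).$$
If all four targets were stabilized, we could multiply these four identities. The left side would be $-1$. Each datum occurs an even number of times, so the right side would be a square. ∎

In particular, consider a minimally rigid graph with a leader, a first follower that sees only the leader, and all other out-degrees equal to two. Theorem 3 applies as soon as there is one directed cycle. The acyclicity assumed for such graphs in [4] is therefore necessary for any local controller to stabilize all generic planar targets.

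## V. BEARING PERSISTENCE

Following [1], a graph is *bearing persistent* if
$$\sum_{j\in\mathcal N_i^+}(u_{ij}-u^*_{ij})=0\quad\text{for all }i$$
implies $u_{ij}=u^*_{ij}$ on every edge. Here $x$ and $x^*$ range over configurations of distinct points, in any fixed dimension $d\ge2$. This differs from the linear kernel condition of [6], [7], for which at most two non-collinear outgoing edges per agent suffice.

**Theorem 4.** A one-way graph is bearing persistent if and only if every agent sees at most two agents, and any two agents seen by a common agent are adjacent.

*Proof.* Suppose that $c$ sees nonadjacent agents $a$ and $b$. Put all agents on a line with $a,c,b$ consecutive, and exchange $a$ and $b$. Only $u_{ca}$ and $u_{cb}$ change, and their sum does not. So the graph is not persistent.

Suppose that $c$ sees at least three agents. Put all agents except $c$ on a line, and slide three neighbors of $c$ slightly along it. None of these three sees $c$, so only bearings measured by $c$ change. Their sum defines a continuous map from an open subset of $\mathbb R^3$ to a plane, which cannot be injective. Again the graph is not persistent.

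Conversely, assume the stated conditions, and let $x,x^*$ have equal bearing sums. Put $w_{ij}=u_{ij}-u_{ij}^*$. Among the edges maximizing $\|w_{ij}\|$, choose one that is longest in $x$, and suppose that the maximum is positive. Its tail $c$ must see two agents $a,b$, and $w_{ac}=w_{cb}=:w$.

For unit vectors with $u-u^*=w$, we have $w\cdot u=-w\cdot u^*=\|w\|^2/2$. Applying this along the path $a,c,b$ gives
$$w\cdot w_{ab}=\frac{\|w\|^2}{2}\left(\frac{d_{ac}+d_{cb}}{d_{ab}}+\frac{d^*_{ac}+d^*_{cb}}{d^*_{ab}}\right)\ge\|w\|^2.$$
Since $a$ and $b$ are adjacent, maximality forces equality. Then $\|w_{ab}\|=\|w\|$ and $d_{ab}=d_{ac}+d_{cb}$, contradicting the choice of the longest edge. ∎

**Corollary 1.** For every $n\ge4$ there is a strongly connected, minimally rigid, bearing persistent one-way graph with $n$ agents on which each regular local controller fails to exponentially stabilize a nonempty open set of planar targets.

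*Proof.* Take the cycle $1\to2\to\dots\to n\to1$ and add $i\to i+2$ for $1\le i\le n-3$. Each vertex after the second is adjacent to exactly two earlier ones, so the graph is minimally rigid. It is persistent by Theorem 4. It is not a cascade, so Theorem 1 applies. ∎

For $n=4$ this is, up to labels, the graph on which [1] found an unstable target for (1). No regular redesign of that law can exponentially stabilize a dense set of its targets.

## VI. CONCLUSIONS

For planar one-way sensing without redundant edges, we showed that the gradient law succeeds on every graph on which any regular local controller exponentially stabilizes a dense set of targets. We also gave obstructions for redundant triangle-free graphs and for non-smooth laws, and characterized one-way bearing persistence. A full classification remains open for redundant graphs with triangles, for graphs mixing one-way and two-way edges, and in higher dimensions. Our impossibility results do not cover time-varying controllers or communication between agents.
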